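\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tr}{\operatorname{tr}}

\title{Tight Lower Bounds for Well-Conditioned\\ Clebsch-Gordan Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every well-conditioned algorithm needs $L^4/\mathrm{polylog}(L)$ multiplications to evaluate a Clebsch-Gordan layer of degree $L$ with random path weights, or even to achieve constant correlation with it. This matches the known upper bound up to logarithms, although the layer has only $\mathcal{O}(L^2)$ inputs and outputs and $\mathcal{O}(L^3)$ weights. The bound extends to smooth networks of any depth, equivariant or not, with all linear maps free of charge. In the same model we show that the $\mathcal{O}(RL^2)$ multiplications of a rank-$R$ Vector Signal Tensor Product layer are optimal up to logarithms for every $1\le R\le L^2$, and that on degrees of order $L$ no architecture has a better expressivity-cost tradeoff. The proofs rest on a nearly sharp estimate for the injective norm of a random $\SO$-invariant tensor. Finally, we use this estimate to determine the worst-case amplification of these layers at initialization.
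\end{abstract}

\section{Introduction}

The Clebsch-Gordan Tensor Product (CGTP) is the basic interaction between features in $\SO$-equivariant neural networks. A bilinear layer built from it takes two features with degrees $0,\dots,L$, couples them along each admissible path, and adds the results with one learnable weight per path. Evaluating this layer from the sparse Clebsch-Gordan coefficients takes $\mathcal{O}(L^5)$ operations.

Integral formulas offer faster alternatives. Luo et al.~\cite{luo} introduced the Gaunt Tensor Product (GTP), which multiplies signals on the sphere. Xie et al.~\cite{xie26} recovered the missing antisymmetric paths with the Vector Signal Tensor Product (VSTP), and computed the whole CGTP in $\mathcal{O}(L^4\log^2L)$ operations. Heyraud, Weller-Davies and Tilly~\cite{heyraud} then reduced the VSTP to a pointwise product and a Poisson bracket. They observed that weights of rank $R$ need only $R$ such integrals, so that the rank interpolates between a cheap layer and a general one. With a cubature rule this takes $\mathcal{O}(RL^2)$ pointwise multiplications and provides $\mathcal{O}(RL)$ parameters.

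All these constructions spend about $L$ multiplications per parameter. The comparisons in Refs.~\cite{xie25,xie26,heyraud} concern particular algorithms, and leave open whether this price is necessary. The $\Omega(L^4)$ lower bound of Ref.~\cite{xie26} counts the outputs of the uncontracted CGTP. It does not apply to a layer, which has $\mathcal{O}(L^2)$ outputs. A different integral formula, an approximation, or an unconstrained deep network might therefore be much cheaper, particularly when the weights are fixed and can be preprocessed.

In this paper we show that none of these can be cheaper while remaining well conditioned. We assign to a computation with $r$ nonlinear gates a condition number $\kappa$, which for a bilinear algorithm is its amplification of rounding errors in the products. Our main result, Theorem~\ref{thm:lower}, states that
\[
r\kappa^2\;\ge\;L^4/\mathrm{polylog}(L)
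\]
for every computation correlated with a randomly initialized CGTP layer. More generally, a typical member of \emph{any} $D$-dimensional linear space of layers on degrees of order $L$ requires $r\kappa^2\ge DL/\mathrm{polylog}(L)$. Section~\ref{sec:tradeoff} extends this to nonlinear families and shows that the layers of Ref.~\cite{heyraud} attain the bound at every rank. Section~\ref{sec:norm} gives the consequences for normalization.

\section{Background}

We work in the real spherical harmonic basis and refer to Ref.~\cite{varsh} for the representation theory. Throughout, $L\ge 6$ and $\Lambda=\log(L+2)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal{O}$ hide absolute constants only.

\subsection{Clebsch-Gordan Tensor Products}

Let $(V_l,\pi_l)$ be the real irrep of dimension $d_l=2l+1$. Features belong to $E=\bigoplus_{l=0}^LV_l$, which has dimension $N=(L+1)^2$ and carries $\pi=\bigoplus_l\pi_l$. We call the component $f_l\in V_l$ of $f\in E$ a \emph{block}. A \emph{path} is a triplet $p=(i,j,k)$ with $|i-j|\le k\le i+j$. For each path, let $t_p$ be the invariant trilinear form on $V_i\times V_j\times V_k$ of Frobenius norm one whose entries are the Clebsch-Gordan coefficients divided by $\sqrt{d_k}$. We extend it by zero to $E^3$.

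The \emph{bispectrum} of $f,g,h\in E$ is the vector $B(f,g,h)=(t_p(f,g,h))_p$. Every equivariant bilinear layer $E\times E\to E$ has the form
\begin{equation}
\langle T_w(f,g),h\rangle=\langle w,B(f,g,h)\rangle .
\end{equation}
The usual weights $w^k_{i,j}$ multiplying $(f_i\otimes g_j)^k$ are related to ours by $w_p=\sqrt{d_k}\,w^k_{i,j}$. We write
\[
\|T_w\|=\max_{\|f\|=\|g\|=1}\|T_w(f,g)\|
\]
for the injective norm. Averages over inputs are taken over independent standard Gaussian vectors $f,g\in E$, and $\|F\|_2^2=\E\|F(f,g)\|^2$. With this convention $\|T_w\|_2=\|w\|$.

Unitarity of the Clebsch-Gordan decomposition and Schur's lemma give
\begin{equation}\label{eq:unitary}
\sum_{i=|j-k|}^{j+k} d_i\,\|t_{ijk}(\cdot,g_j,h_k)\|^2=\|g_j\|^2\|h_k\|^2,
\qquad
\|t_{ijk}(\cdot,\cdot,h_k)\|_F^2=\frac{\|h_k\|^2}{d_k},
\end{equation}
and the same identities hold with the three arguments permuted. Let $\varphi_f(Q)=\langle f,\pi(Q)f\rangle$ for $Q\in\SO$. The Haar average of $\pi_i\otimes\pi_j\otimes\pi_k$ is the projection onto $t_{ijk}$, or zero if $(i,j,k)$ is not a path. This fact and Schur orthogonality give
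\begin{equation}\label{eq:haar}
\|B(f,g,h)\|^2=\int_{\SO}\varphi_f\varphi_g\varphi_h\,\mathrm{d}Q,
\qquad
\int_{\SO}\varphi_f^2\,\mathrm{d}Q=\sum_l\frac{\|f_l\|^4}{d_l}.
\end{equation}

\subsection{Gaunt and Vector Signal Tensor Products}

Let $\mu$ be the uniform probability measure on $\mathbb{S}^2$, with orthonormal harmonics $Y_l=(Y_{lm})_m$. A sequence $a=(a_l)$ and a feature $f$ define the signal $f^{a}=\sum_la_l\langle f_l,Y_l\rangle$. The Poisson bracket is $\{\phi,\psi\}=(\nabla\phi\times\nabla\psi)\cdot\hat r$. We consider the rank-$R$ layer of Ref.~\cite{heyraud}, with the bracket rescaled so that both parities have the same magnitude:
\begin{equation}\label{eq:vstp}
\langle T(f,g),h\rangle=\sum_{\alpha=1}^R\int_{\mathbb{S}^2}\Big(f^{a_\alpha}g^{b_\alpha}+L^{-2}\{f^{a_\alpha},g^{b_\alpha}\}\Big)\,h^{c_\alpha}\,\mathrm{d}\mu .
\end{equation}
Its weights are $w_p=\gamma_p\sum_\alpha a_{\alpha i}b_{\alpha j}c_{\alpha k}$. The couplings $\gamma_p$ are known in closed form~\cite{james,varsh,heyraud}. With $\beta(n)=\binom{2n}{n}$ and $J=\lceil(i+j+k)/2\rceil$, they can be written
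\[
\gamma_p^2=\frac{d_id_jd_k\,\beta(J-i)\beta(J-j)\beta(J-k)}{\beta(J)}\times
\begin{cases}
(2J+1)^{-1},& i+j+k\text{ even},\\
(J-i)(J-j)(J-k)/(2L^4),& i+j+k\text{ odd}.
\end{cases}
\]
Let $I$ be the set of integers in $[2L/3,L]$. Every triplet in $I^3$ is a path, with $J-i,J-j,J-k\asymp L$. Since $\beta(n)\asymp4^n/\sqrt{n+1}$,
\begin{equation}\label{eq:gamma}
\gamma_p^2\asymp L\qquad(p\in I^3).
\end{equation}

\subsection{Programs and Their Conditioning}

A \emph{program} with $r$ gates computes real numbers $z_\nu=\sigma_\nu(u_\nu)$ for $\nu=1,\dots,r$. Here $\sigma_\nu$ is any $C^2$ function and $u_\nu$ is any affine function of $f,g,z_1,\dots,z_{\nu-1}$. The output $F(f,g)\in E$ is any affine function of $f,g,z_1,\dots,z_r$. We assume that $F\ne0$, and that $F$ and its derivatives of order at most two are square integrable for Gaussian inputs. There is no restriction on depth or symmetry, and the program may depend arbitrarily on the layer it is meant to compute.

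Let $\nabla u_\nu$ be the gradient of $u_\nu$ with respect to the inputs. Let $q_\nu\in E$ be the backpropagated derivative of $F$ with respect to an additive perturbation of $z_\nu$. We define
\begin{equation}\label{eq:kappa}
\kappa^2=\frac{1}{\|F\|_2^2}\;\E\sum_{\nu=1}^r\sigma_\nu''(u_\nu)^2\,\|\nabla u_\nu\|^4\,\|q_\nu\|^2,
\qquad \cost=r\kappa^2 .
\end{equation}
A program is \emph{well conditioned} if $\kappa$ is at most polylogarithmic in $L$. Its \emph{correlation} with a layer is
\[
\rho=\frac{|\E\langle F,T_w\rangle|}{\|F\|_2\,\|w\|}.
\]

To interpret $\kappa$, take a bilinear algorithm $F=\sum_{\nu=1}^n\langle x_\nu,f\rangle\langle y_\nu,g\rangle\, o_\nu$. Rescale each term so that $\|x_\nu\|=\|y_\nu\|$, and write each product as a difference of two squares. This gives a program with
\begin{equation}\label{eq:bilinear}
r=2n,\qquad\kappa^2=\frac{2}{\|F\|_2^2}\sum_\nu\|x_\nu\|^2\|y_\nu\|^2\|o_\nu\|^2 .
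\end{equation}
If the products suffer independent centered relative errors of variance $\epsilon^2$, the relative mean square error of the output is exactly $\kappa^2\epsilon^2/2$. For example, forming all $N^2$ products of input coordinates evaluates any layer with $\kappa^2=2$, at cost $\mathcal{O}(L^4)$. For a deep network with $|\sigma_\nu''|\le1$ and $\|\nabla u_\nu\|\le1$, the number $\kappa^2$ is at most the first-order relative mean square response of the output to independent unit noise at the gates.

\subsection{Other related works}

Factorized integral layers also appear in Refs.~\cite{bochkarev,li}, and Ref.~\cite{liang} obtains the $\mathcal{O}(L^4\log^2L)$ upper bound with spin-weighted harmonics. Lower bounds under a stability hypothesis go back to Miller~\cite{miller}. Equation~\eqref{eq:bilinear} is a mean square version of the growth factor of Dai and Lim~\cite{dailim}, whose minimum is the nuclear norm. Lemma~\ref{lem:dual} below combines the standard duality of nuclear and injective norms with Gaussian integration by parts, which was used to extract tensors from networks in Ref.~\cite{janzamin}.

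The main difficulty is to bound the injective norm. Sharp results for tensors with independent entries~\cite{boedihardjo,daiwang} do not apply, because each weight multiplies a whole Clebsch-Gordan tensor. The bounds of Refs.~\cite{latala,bgjlr,adenali} allow dependent entries. For unit-variance weights on $I^3$ they give at best $L^{-1/6}$, whereas we need $L^{-1/2}$. Our proof uses two known devices. One is Maurey's empirical method~\cite{pisier}, which we apply on the rotation group. The other is the lifting of a tensor to a large matrix, as in the Kikuchi method~\cite{brietgopi,wein,agkm} and its bosonic form~\cite{hastings}. We show that the ranges in which they are efficient meet exactly.

\section{Lower Bound for Clebsch-Gordan Layers}

We first state the norm estimate. For a covariance matrix $\Sigma$, we write $\|\Sigma\|$ for its largest eigenvalue.

\begin{theorem}\label{thm:norm}
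Let $w$ be a centered Gaussian vector with covariance $\Sigma$, supported on paths whose three degrees lie in $\{m,\dots,L\}$. Then
\[
\|T_w\|\lesssim\Lambda^7\sqrt{\frac{\|\Sigma\|}{2m+1}}
\]
holds in expectation, and with probability at least $1-L^{-3}$.
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
See Appendix~\ref{sec:appendix}.
\end{proof}

Every layer satisfies $\|T_w\|\ge\|w\|/N$. For independent unit-variance weights on $I^3$ the right side has order $L^{-1/2}$, so the theorem is sharp up to logarithms. The next lemma converts a small norm into a large cost.

\begin{lemma}\label{lem:dual}
Every program and every $w$ satisfy $|\E\langle F,T_w\rangle|\le\sqrt{\cost}\;\|F\|_2\,\|T_w\|$. In particular, for $w\neq0$, $\cost\ge\rho^2\|w\|^2/\|T_w\|^2$.
\end{lemma}
\begin{proof}
The Hessians with respect to the inputs obey
\[
\nabla^2z_\nu=\sigma_\nu'(u_\nu)\nabla^2u_\nu+\sigma_\nu''(u_\nu)\,\nabla u_\nu\otimes\nabla u_\nu .
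\]
Moreover, $\nabla^2u_\nu$ and $\nabla^2F$ are linear combinations of the Hessians of the gates, with the coefficients that define $u_\nu$ and $F$. This is the recursion that propagates first-order perturbations of the gates, with the last term as a source. Hence $\nabla^2F=\sum_\nu\sigma''_\nu(u_\nu)\nabla u_\nu\otimes\nabla u_\nu\otimes q_\nu$. Integrating by parts once in $f$ and once in $g$ gives
\[
\E\langle F,T_w\rangle=\E\sum_\nu\sigma''_\nu(u_\nu)\,\big\langle T_w(\nabla_fu_\nu,\nabla_gu_\nu),q_\nu\big\rangle .
\]
Each term has absolute value at most $\|T_w\|\,|\sigma_\nu''(u_\nu)|\,\|\nabla u_\nu\|^2\|q_\nu\|$. The Cauchy-Schwarz inequality concludes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let the usual weights $w^k_{i,j}$ be independent standard Gaussians on all paths with degrees at most $L$. With probability $1-\mathcal{O}(1/L)$, every program satisfies
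\[
r\kappa^2\gtrsim\rho^3\,\frac{L^4}{\Lambda^{14}} .
\]
\item[(b)] Let $w$ be as in Theorem~\ref{thm:norm}, with $\Sigma\ne0$, and put $D=\tr\Sigma/\|\Sigma\|$. With probability at least $1-L^{-3}-e^{-D/16}$, every program satisfies
\[
r\kappa^2\gtrsim\rho^2\,\frac{(2m+1)D}{\Lambda^{14}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The Laurent-Massart inequalities~\cite[Lemma 1]{laurent} give
\begin{equation}\label{eq:lm}
\Pr\big(\|w\|^2<\tfrac12\tr\Sigma\big)\le e^{-D/16},\qquad \Pr(\chi^2_n>5n)\le e^{-n}.
\end{equation}
Part (b) follows from the first of these, Theorem~\ref{thm:norm} and Lemma~\ref{lem:dual}.

For (a), write $w=w^{<m}+w^{\ge m}$ according to whether the smallest degree of a path is below $m$. At most $3(L+1)m^2$ paths contribute to $w^{<m}$, and each $w_p$ has variance $d_k\le2L+1$. By Eq.~\eqref{eq:lm}, Theorem~\ref{thm:norm} and a union bound, the estimates
\[
\|w\|\gtrsim L^2,\qquad\|w^{<m}\|\lesssim mL,\qquad\|T_{w^{\ge m}}\|\lesssim\Lambda^7\sqrt{L/(m+1)}
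\]
hold for all $0\le m\le L$ with probability $1-\mathcal{O}(1/L)$. Apply Cauchy-Schwarz to the first part of $w$ and Lemma~\ref{lem:dual} to the second. For an absolute constant $C\ge1$ we obtain
\[
\rho\le C\,\frac mL+C\Lambda^7\sqrt{\frac{r\kappa^2}{(m+1)L^3}} .
\]
Take $m=\lfloor\rho L/(2C)\rfloor$. The first term is then at most $\rho/2$, and $m+1\ge\rho L/(2C)$, which proves (a).
\end{proof}

Part (a) says that, up to logarithms, no well-conditioned program improves on multiplying every coordinate of $f$ by every coordinate of $g$. That method works for an arbitrary bilinear map, so equivariance alone brings no polynomial saving in multiplications. In part (b), if $w$ is a standard Gaussian vector in a linear space of layers, then $D$ is the dimension of that space. This is the measure of expressivity used in Ref.~\cite{xie25}.

\section{Expressivity-Cost Tradeoff of Integral-Based Tensor Products}
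\label{sec:tradeoff}

An architecture usually produces a nonlinear family of layers, and may only approximate them. We therefore measure its expressivity by the logarithm of the number of well-separated layers it can approximate. The following bound holds for all architectures at once.

\begin{theorem}\label{thm:entropy}
Let $0<\epsilon\le1$. Let $\mathcal{W}$ be a set of unit weight vectors supported on degrees in $\{m,\dots,L\}$, with pairwise distances at least $\epsilon$. Suppose that each $w\in\mathcal{W}$ has a program of cost at most $\Gamma$ with $\|F-T_w\|_2\le\epsilon/4$. Then
\[
\log|\mathcal{W}|\lesssim\frac{\Lambda^{14}}{\epsilon^2}\,\frac{\Gamma}{2m+1}.
\]
\end{theorem}
\begin{proof}
For each $w$, let $T_{\tilde w}$ be the orthogonal projection of the corresponding $F$ onto the space of layers supported on these degrees. Then $\|\tilde w-w\|\le\epsilon/4$, so the vectors $\tilde w$ are $\epsilon/2$-separated. Let $\xi$ be a standard Gaussian weight vector on these degrees. For each value of $\xi$, Lemma~\ref{lem:dual} gives
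\[
\langle\xi,\tilde w\rangle=\E_{f,g}\langle F,T_\xi\rangle\le\tfrac54\sqrt\Gamma\,\|T_\xi\| .
\]
Sudakov's inequality~\cite{vershynin} states that $\epsilon\sqrt{\log|\mathcal{W}|}\lesssim\E\max_{w}\langle\xi,\tilde w\rangle$. The result follows from Theorem~\ref{thm:norm}.
\end{proof}

We now show that the integral formula attains both of our bounds.

\begin{theorem}\label{thm:rank}
Let $1\le R\le L^2$. In Eq.~\eqref{eq:vstp}, take all factors supported on $I$, with independent entries: random signs for $a_\alpha$ and $b_\alpha$, and standard Gaussians for $c_\alpha$. With probability $1-\mathcal{O}(1/L)$:
\begin{enumerate}
\item[(a)] evaluation by cubature is an exact program with $r\lesssim RL^2$ and $\kappa\lesssim1$;
\item[(b)] every program satisfies $r\kappa^2\gtrsim\rho^2RL^2/\Lambda^{15}$.
\end{enumerate}
Moreover, for large $L$ there is a $1$-separated set $\mathcal{W}$ of unit weight vectors of the form~\eqref{eq:vstp} on $I^3$, each computed exactly at cost $\mathcal{O}(RL^2)$, with $\log|\mathcal{W}|\gtrsim RL/\Lambda$.
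\end{theorem}
\begin{proof}
Let $G=\sum_\alpha(a_\alpha\otimes b_\alpha)(a_\alpha\otimes b_\alpha)^\top$. Its summands are independent and positive semidefinite, with norm $|I|^2$ and mean equal to the identity. By the matrix Chernoff inequality~\cite[Theorem 1.1]{tropp}, $\|G\|\lesssim L^2\Lambda$ with probability $1-\mathcal{O}(1/L)$. Fix such $a$ and $b$.

The vector $w$ is now Gaussian. Its covariance is block diagonal in $k$, with blocks $\mathrm{diag}(\gamma_{\cdot\cdot k})\,G\,\mathrm{diag}(\gamma_{\cdot\cdot k})$. All diagonal entries of $G$ equal $R$, so Eq.~\eqref{eq:gamma} gives
\[
\tr\Sigma\asymp RL^4,\qquad\|\Sigma\|\lesssim L^3\Lambda,\qquad RL/\Lambda\lesssim D\le\operatorname{rank}\Sigma\le R|I| .
\]
Part (b) follows from Theorem~\ref{thm:lower}(b).

For (a), use a spherical $3L$-design with $n\asymp L^2$ equally weighted nodes~\cite{bondarenko}. It integrates Eq.~\eqref{eq:vstp} exactly. Each node and each $\alpha$ require three products: one for the signals, and two for the bracket in an orthonormal tangent frame. We distribute $L^{-2}$ equally between the two derivatives. The addition theorem gives $\sum_mY_{lm}^2=d_l$ and $\sum_m\|\nabla Y_{lm}\|^2=l(l+1)d_l$. In Eq.~\eqref{eq:bilinear} we thus have $\|x_\nu\|^2,\|y_\nu\|^2\lesssim L^2$ and $\|o_\nu\|^2\lesssim L\|c_\alpha\|^2/n^2$. Therefore
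\[
\kappa^2\lesssim L^3\sum_\alpha\|c_\alpha\|^2\big/\|w\|^2 .
\]
By Eq.~\eqref{eq:lm} this is $\mathcal{O}(1)$, except with probability $2e^{-D/16}$.

Finally, let $w,w'$ come from independent draws of $c$. If $\langle w,w'\rangle>\frac12\|w\|\|w'\|$, then either $\|w\|^2<\frac12\tr\Sigma$ or $\langle w,w'/\|w'\|\rangle>\sqrt{\tr\Sigma/8}$. Each event has probability at most $e^{-D/16}$. For large $L$, a union bound shows that with positive probability $\lfloor e^{D/64}\rfloor$ independent draws all satisfy (a) and are $1$-separated after normalization.
\end{proof}

Thus, on degrees in $I$, the largest expressivity available at cost of order $\Gamma$ is $\Gamma/L$ up to logarithms, throughout the range $L^2\le\Gamma\le L^4$. It is reached by taking $R\asymp\Gamma/L^2$. The proof of (b) uses the couplings only through Eq.~\eqref{eq:gamma}, so (b) also holds if they are normalized exactly to the Clebsch-Gordan scale $\gamma_p=\sqrt{d_k}$.

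\section{Normalization}
\label{sec:norm}

Heyraud et al.~\cite{heyraud} normalize each path to the scale of the CGTP. This controls the output on typical inputs. To compare it with the output on the worst inputs, define the \emph{gain}
\[
\mathcal{G}(T_w)=N\|T_w\|/\|w\|\ge1 .
\]
It is the ratio of the largest output norm to the root mean square output norm over pairs of unit inputs.

\begin{theorem}\label{thm:gain}
Each of the following holds with probability $1-\mathcal{O}(1/L)$.
\begin{enumerate}
\item[(a)] For the standard initialization of Theorem~\ref{thm:lower}(a), $L^{1/4}\lesssim\mathcal{G}\lesssim\Lambda^{10}L^{1/4}$.
\item[(b)] If instead the $w^k_{i,j}$ are independent centered Gaussians of variance $\min(d_i,d_j,d_k)/d_k$, then $\mathcal{G}\lesssim\Lambda^{10}$.
\item[(c)] For the rank-$R$ layer of Theorem~\ref{thm:rank}, $L/\sqrt R\lesssim\mathcal{G}\lesssim\Lambda^8L/\sqrt R$.
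\end{enumerate}
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
See Section~\ref{sec:proofgain} of the appendix.
\end{proof}

With independent weights, a change of variances therefore removes all polynomial amplification. No normalization can do the same for a layer that is to remain cheap: by Lemma~\ref{lem:dual}, every exact program satisfies $\mathcal{G}^2\cdot\cost\ge N^2$.

\section{Conclusion}

We have determined, up to logarithms, the cost of a random Clebsch-Gordan layer and the best expressivity available at a given cost on high degrees. Each independent parameter on degrees of order $L$ costs about $L$ well-conditioned multiplications, and the rank-$R$ integral formulas pay this price and no more. Depth, smooth nonlinearities, approximation to constant accuracy and the removal of equivariance constraints do not change the exponents.

The results have two limitations. First, they bound $r\kappa^2$, so they do not exclude algorithms that save a power of $L$ in multiplications and lose a power of $L$ in conditioning, as Strassen's algorithm does for matrices. Second, we have not optimized the logarithms, and the bounds say little about constant factors at the small degrees used in most interatomic potentials. A natural next question is whether the same price per parameter holds for many-body contractions.

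\appendix
\section{Appendix}\label{sec:appendix}

We prove a form of Theorem~\ref{thm:norm} in which the three arguments may have different ranges of degrees. Let $I_1,I_2,I_3\subseteq\{0,\dots,L\}$ be nonempty, and let $E_a=\bigoplus_{l\in I_a}V_l$. Choose $\delta_a\ge1$ with $d_l\ge\delta_a$ for all $l\in I_a$. Paths now range over $I_1\times I_2\times I_3$.

\begin{proposition}\label{prop}
Suppose that $0<\tau\le2$ satisfies the following conditions.
\begin{enumerate}
\item[(H1)] For all unit vectors $f\in E_1$, $g\in E_2$, $h\in E_3$, each of
\[
\sum_p\|t_p(\cdot,g,h)\|^2,\qquad\sum_p\|t_p(f,\cdot,h)\|^2,\qquad\sum_p\|t_p(f,g,\cdot)\|^2
\]
is at most $\tau$.
\item[(H2)] $\tau^2\delta_a\delta_b\ge1$ whenever $a\ne b$.
\end{enumerate}
Let $w$ be centered Gaussian on these paths, with covariance $\Sigma$. Then $\|T_w\|\lesssim\Lambda^7\sqrt{\tau\|\Sigma\|}$ in expectation, and with probability at least $1-L^{-3}$.
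\end{proposition}

Theorem~\ref{thm:norm} is the case $I_a=\{m,\dots,L\}$, $\delta_a=d_m$ and $\tau=1/d_m$. Condition (H1) then follows from Eq.~\eqref{eq:unitary}.

We use two inequalities of Tropp~\cite[Theorems 1.3 and 1.5]{tropp}. If $X_1,\dots,X_n$ are i.i.d.\ symmetric matrices of size at most $N$ and norm at most $\theta$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\Big\|\frac1n\sum_\nu X_\nu-\E X_1\Big\|\ge x\Big)\le2Ne^{-nx^2/(32\theta^2)} .
\end{equation}
If $A_p$ are $n_1\times n_2$ matrices with $\|\sum A_p^\top A_p\|\le\sigma^2$ and $\|\sum A_pA_p^\top\|\le\sigma^2$, and $\xi_p$ are independent standard Gaussians, then
\begin{equation}\label{eq:nck}
\Pr\Big(\Big\|\sum_p\xi_pA_p\Big\|\ge x\sigma\Big)\le(n_1+n_2)e^{-x^2/2}.
\end{equation}

\subsection{Flat Features}\label{sec:flat}

Condition (H1) implies
\begin{equation}\label{eq:trivial}
\|B(f,g,h)\|\le\sqrt\tau\,\|f\|\|g\|\|h\| .
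\end{equation}
Hence $w\mapsto\|T_w\|$ is $\sqrt\tau$-Lipschitz, and the probability bound follows from the expectation bound by Gaussian concentration. Let $\xi$ be a standard Gaussian weight vector. The vector $\sqrt{\|\Sigma\|}\,\xi$ has the law of $w$ plus an independent centered Gaussian vector. By Jensen's inequality, it suffices to prove $\E\|T_\xi\|\lesssim\Lambda^7\sqrt\tau$.

Call a feature \emph{$K$-flat} if it has at most $K$ nonzero blocks, each of squared norm at most $1/K$. A flat feature has norm at most one, and it stays $K$-flat under any block-diagonal orthogonal projection. Sort the blocks of a unit vector by decreasing norm. The block in position $n$ has squared norm at most $1/n$, so those in positions $K,\dots,2K-1$ form a $K$-flat vector. Every unit vector is therefore a sum of flat vectors, one for each power of two $K\le L+1$.

Fix $K_1,K_2,K_3\le L+1$, and call a vector of $E_a$ \emph{flat} if it is $K_a$-flat. There are $\mathcal{O}(\Lambda^3)$ dyadic choices, so it remains to show that
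\begin{equation}\label{eq:goal}
\E\sup_{f,g,h\text{ flat}}|\langle\xi,B(f,g,h)\rangle|\lesssim\Lambda^4\sqrt\tau .
\end{equation}
The hypotheses are symmetric in the three arguments. We may thus assume that $K_3\delta_3$ is the largest of the $K_a\delta_a$. Put
\[
\theta=(K_1\delta_1K_2\delta_2)^{-1/2}\le\min(1,\tau).
\]
By Eq.~\eqref{eq:haar}, a flat $x\in E_a$ has $\int\varphi_x^2\le1/(K_a\delta_a)$. By Cauchy-Schwarz,
\begin{equation}\label{eq:l1}
\int|\varphi_x\varphi_y|\,\mathrm{d}Q\le\theta\qquad\text{for flat }x\in E_a,\ y\in E_b,\ a\ne b .
\end{equation}
Define the scales $\lambda_s=2^{-s}\tau$ for $0\le s\le S$, where $S$ is the largest integer with $\lambda_S\ge\theta^2/\tau$. Then $0\le S\lesssim\Lambda$ and $\lambda_S<2\theta^2/\tau$. We treat $\|B\|^2$ above this threshold by sampling rotations, and below it by lifting to symmetric powers.

\subsection{Large Bispectra}

\begin{lemma}\label{lem:proj}
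For each $0\le s\le S$ there is a set $\mathcal{P}_{1,s}$ of block-diagonal orthogonal projections on $E_1$, of rank at most $2^s$ and with $\log|\mathcal{P}_{1,s}|\lesssim2^s\Lambda^2$, which has the following property. For all flat $g,h$, some $\Pi\in\mathcal{P}_{1,s}$ satisfies
\[
\|B(x,g,h)\|^2\le3\lambda_s\|x\|^2\qquad\text{for all }x\in\ker\Pi .
\]
There are corresponding sets $\mathcal{P}_{2,s}$ and $\mathcal{P}_{3,s}$ for the other two arguments.
\end{lemma}
\begin{proof}
Let $\bar\pi(Q)$ be the symmetric part of $\pi(Q)$ on $E_1$. By Eq.~\eqref{eq:haar},
\[
\|B(x,g,h)\|^2=\langle x,Mx\rangle,\qquad M=\int\varphi_g(Q)\varphi_h(Q)\,\bar\pi(Q)\,\mathrm{d}Q .
\]
The matrix $M$ is positive semidefinite, and $\tr M\le\tau$ by (H1).

By Eq.~\eqref{eq:l1} we can define a random pair $(\varepsilon,Q)$ as follows. With probability $\theta^{-1}\int|\varphi_g\varphi_h|$, draw $Q$ with density proportional to $|\varphi_g\varphi_h|$, and let $\varepsilon$ be the sign of $\varphi_g(Q)\varphi_h(Q)$. Otherwise let $\varepsilon=0$ and let $Q$ be the identity. Then $\theta\varepsilon\bar\pi(Q)$ has mean $M$ and norm at most $\theta$. Since $\theta^2\le\tau\lambda_s$, we have $\theta^2/\lambda_s^2\le2^s$. By Eq.~\eqref{eq:hoeffding}, some average of $n\asymp2^s\Lambda$ samples lies within $\lambda_s/2$ of $M$, where $n$ does not depend on $g,h$.

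The norm $\|\pi(Q)-\pi(Q')\|$ is at most $L$ times the angle of $Q^{-1}Q'$. Fix a net of $\SO$ of angular radius $\lambda_s/(2L)$ with $L^{\mathcal{O}(1)}$ points, and round each sampled rotation to it. We obtain a symmetric block-diagonal matrix $\widetilde M$ with $\|\widetilde M-M\|\le\lambda_s$. As $g,h$ vary, $\widetilde M$ takes at most $\exp\mathcal{O}(2^s\Lambda^2)$ values.

Let $\Pi$ be the spectral projection of $\widetilde M$ for eigenvalues above $2\lambda_s$. It is block diagonal. On its kernel, $\langle x,Mx\rangle\le3\lambda_s\|x\|^2$. On its range, $\langle x,Mx\rangle\ge\lambda_s\|x\|^2$, so its rank is at most $\tr M/\lambda_s\le2^s$. Let $\mathcal{P}_{1,s}$ consist of the projections obtained in this way. The same proof applies to the other arguments, because Eq.~\eqref{eq:l1} holds for every pair.
\end{proof}

Call $x\in E_a$ \emph{$s$-simple} if it lies in the range of a projection in $\mathcal{P}_{a,s'}$ for some $s'\le s$. Let $\mathcal{C}_s$ be the set of triples of flat, $s$-simple vectors with $\|B\|\le9\sqrt{\lambda_s}$. For a set $\mathcal{C}$ of triples, write $W(\mathcal{C})=\E\sup_{\mathcal{C}}|\langle\xi,B\rangle|$.

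\begin{lemma}\label{lem:large}
For $0\le s\le S$ we have $W(\mathcal{C}_s)\lesssim\Lambda\sqrt\tau$.
\end{lemma}
\begin{proof}
The set $\mathcal{C}_s$ is contained in a union of $\exp\mathcal{O}(2^s\Lambda^2)$ products of three unit balls, each of dimension at most $2^s$. Cover each ball by at most $(3N)^{2^s}$ balls of radius $1/N$. Choose one element of $\mathcal{C}_s$ in every product of small balls that contains one. This gives $\exp\mathcal{O}(2^s\Lambda^2)$ representatives.

At each representative, $\langle\xi,B\rangle$ is Gaussian with variance at most $81\lambda_s$. The expected maximum of the absolute values is therefore $\mathcal{O}(\sqrt{\lambda_s2^s\Lambda^2})=\mathcal{O}(\Lambda\sqrt\tau)$. By trilinearity and Eq.~\eqref{eq:trivial}, passing from a triple to its representative changes $B$ by at most $6\sqrt\tau/N$. Since $\E\|\xi\|\le(L+1)^{3/2}\le N$, this adds at most $6\sqrt\tau$.
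\end{proof}

\subsection{Small Bispectra}

Let $\mathcal{C}_*$ be the set of flat triples with $\|B\|^2\le3\lambda_S$.

\begin{lemma}\label{lem:small}
We have $W(\mathcal{C}_*)\lesssim\Lambda^{3/2}\sqrt\tau$.
\end{lemma}
\begin{proof}
Put $n=\lceil\tau^2/\theta^2\rceil\le2\tau^2/\theta^2$. Multiplying the three inequalities in (H2) gives $\tau^3\delta_1\delta_2\delta_3\ge1$. Since $n\ge\tau^2\delta_1\delta_2K_1K_2$, we obtain
\begin{equation}\label{eq:n}
K_1K_2\le n\le L^{\mathcal{O}(1)},\qquad K_1K_2/\delta_3\le n\tau,\qquad n\lambda_S\le4\tau .
\end{equation}

\emph{Lifting.} Let $\mathcal{H}_n(E_a)$ be the space of homogeneous polynomials of degree $n$ on $E_a$, with the inner product for which the monomials $x^\alpha/\sqrt{\alpha!}$ are orthonormal. Multiplication by a coordinate is adjoint to the corresponding derivative. For a unit vector $f$, the polynomial $e_f^n=\langle f,x\rangle^n/\sqrt{n!}$ has norm one. In this proof, Greek subscripts denote scalar coordinates. Differentiation and the commutation relation give
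\begin{equation}\label{eq:fock}
\partial_{x_\alpha}e_f^n=\sqrt n\,f_\alpha\,e_f^{n-1},\qquad
\langle x_\alpha e_f^{n-1},x_{\alpha'}e_f^{n-1}\rangle=\mathbf{1}_{\alpha=\alpha'}+(n-1)f_\alpha f_{\alpha'} .
\end{equation}
Fix sets of degrees $U_1\subseteq I_1$ and $U_2\subseteq I_2$ with $|U_a|\le K_a$. For each path $p\in U_1\times U_2\times I_3$, define
\[
A_p=\sum_{\alpha,\beta,\zeta}(t_p)_{\alpha\beta\zeta}\;\partial_{x_\alpha}\partial_{y_\beta}z_\zeta .
\]
It maps $\mathcal{H}_n(E_1)\otimes\mathcal{H}_n(E_2)\otimes\mathcal{H}_{n-1}(E_3)$ to $\mathcal{H}_{n-1}(E_1)\otimes\mathcal{H}_{n-1}(E_2)\otimes\mathcal{H}_n(E_3)$. Summing over these paths, put
\[
X=\sum_p\xi_pA_p,\qquad H=\sum_pA_p^\top A_p,\qquad H'=\sum_pA_pA_p^\top .
\]
Take unit vectors $f,g,h$, with $f$ and $g$ supported on $U_1$ and $U_2$, and write $B=B(f,g,h)$. Let $u=e_f^n\otimes e_g^n\otimes e_h^{n-1}$ and $v=e_f^{n-1}\otimes e_g^{n-1}\otimes e_h^n$. Equation~\eqref{eq:fock} gives
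\begin{align*}
\langle v,Xu\rangle&=n^{3/2}\langle\xi,B\rangle,\\
\|A_pu\|^2&=n^2\big(\|t_p(f,g,\cdot)\|^2+(n-1)B_p^2\big),\\
\|A_p^\top v\|^2&=n\big(\|t_p(\cdot,\cdot,h)\|_F^2+(n-1)\|t_p(f,\cdot,h)\|^2+(n-1)\|t_p(\cdot,g,h)\|^2+(n-1)^2B_p^2\big).
\end{align*}
By Eqs.~\eqref{eq:unitary} and~\eqref{eq:n}, $\sum_p\|t_p(\cdot,\cdot,h)\|_F^2\le K_1K_2/\delta_3\le n\tau$. Together with (H1), this yields
\begin{equation}\label{eq:energy}
\langle u,Hu\rangle+\langle v,H'v\rangle\le2n^3\|B\|^2+4n^2\tau .
\end{equation}

\emph{Spectral localization.} The norms of $H$ and $H'$ can be much larger than the right side of Eq.~\eqref{eq:energy}, so we apply Eq.~\eqref{eq:nck} separately on their spectral subspaces. Each derivative or multiplication in $A_p$ has norm at most $\sqrt n$, and $\tau\ge1/(2L+1)$ by (H2). Hence $\|H\|,\|H'\|\le2^{J_0}\tau$ for an integer $J_0\lesssim\Lambda$ independent of $U_1,U_2$.

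Let $P_0$ be the spectral projection of $H$ for $[0,\tau]$, and let $P_a$ be the one for $(2^{a-1}\tau,2^a\tau]$, for $1\le a\le J_0$. Define $P'_b$ from $H'$ in the same way. The matrices $\widehat A_p=P_b'A_pP_a$ satisfy
\[
\sum_p\widehat A_p^\top\widehat A_p\preceq P_aHP_a\preceq2^a\tau,\qquad
\sum_p\widehat A_p\widehat A_p^\top\preceq P'_bH'P'_b\preceq2^b\tau .
\]
Set
\[
Z=\max_{U_1,U_2,a,b}\frac{\|P'_bXP_a\|}{\sqrt{(2^a+2^b)\tau}} .
\]
The domain and range of $X$ have dimension at most $N^{3n}$. There are at most $(L+2)^{K_1+K_2}\le(L+2)^{2n}$ choices of $U_1,U_2$. Equation~\eqref{eq:nck} and a union bound give $\Pr(Z\ge x)\le\exp(\mathcal{O}(n\Lambda)-x^2/2)$. Thus $\E Z\lesssim\sqrt{n\Lambda}$.

Cauchy-Schwarz over the $(J_0+1)^2$ pairs $(a,b)$ now gives
\begin{align*}
|\langle v,Xu\rangle|&\le Z\sum_{a,b}\sqrt{(2^a+2^b)\tau}\;\|P_au\|\,\|P'_bv\|\\
&\le Z\,(J_0+1)\sqrt{2\tau+2\langle u,Hu\rangle+2\langle v,H'v\rangle}.
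\end{align*}
With Eq.~\eqref{eq:energy}, we conclude that
\[
|\langle\xi,B\rangle|\lesssim\frac{Z\Lambda}{\sqrt n}\sqrt{n\|B\|^2+\tau}.
\]
This holds simultaneously for all unit triples in which $f$ and $g$ have at most $K_1$ and $K_2$ nonzero blocks. Multiplying both sides by the product of the three norms shows that it remains true for vectors of norm at most one. On $\mathcal{C}_*$ we have $n\|B\|^2\le12\tau$ by Eq.~\eqref{eq:n}. Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem 1}

We decompose an arbitrary flat triple into members of the classes above. Suppose that $(f,g,h)$ is flat and that $\|B(f,g,h)\|\le A\sqrt{\lambda_{s_0}}$, with $A\ge3$ and $0\le s_0\le S$. For $s_0\le s\le S$, let $\Pi_s$ be the projection that Lemma~\ref{lem:proj} assigns to $(g,h)$. Define
\[
x^{(s_0-1)}=f,\qquad f^{(s)}=\Pi_sx^{(s-1)},\qquad x^{(s)}=(1-\Pi_s)x^{(s-1)} .
\]
All these vectors are flat, $f^{(s)}$ is $s$-simple, and
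\[
f=f^{(s_0)}+\dots+f^{(S)}+x^{(S)} .
\]
For $s\ge s_0$ we have $x^{(s)}\in\ker\Pi_s$, so $\|B(x^{(s)},g,h)\|^2\le3\lambda_s$. In particular $(x^{(S)},g,h)\in\mathcal{C}_*$. We also have $\|B(x^{(s-1)},g,h)\|\le A\sqrt{\lambda_s}$: for $s=s_0$ this is the assumption, and for $s>s_0$ it follows from $3\lambda_{s-1}=6\lambda_s$. As $f^{(s)}=x^{(s-1)}-x^{(s)}$,
\[
\|B(f^{(s)},g,h)\|\le(A+2)\sqrt{\lambda_s}.
\]

By Eq.~\eqref{eq:trivial}, every flat triple satisfies the assumption with $s_0=0$ and $A=3$. Split $f$ in this way. In each resulting triple $(f^{(s_1)},g,h)$, split $g$, starting at scale $s_1$ with $A=5$. In each resulting triple $(f^{(s_1)},g^{(s_2)},h)$, split $h$, starting at scale $s_2$ with $A=7$.

The final triples are indexed by $s_1\le s_2\le s_3$. Their three vectors are all $s_3$-simple and their bispectra have norm at most $9\sqrt{\lambda_{s_3}}$, so they lie in $\mathcal{C}_{s_3}$. Thus $B(f,g,h)$ is a sum of at most $(S+1)^2$ bispectra from each $\mathcal{C}_s$ and at most $3(S+1)^2$ from $\mathcal{C}_*$. By Lemmas~\ref{lem:large} and~\ref{lem:small}, the left side of Eq.~\eqref{eq:goal} is at most
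\[
3(S+1)^2\Big(W(\mathcal{C}_*)+\sum_{s=0}^SW(\mathcal{C}_s)\Big)\lesssim\Lambda^4\sqrt\tau .
\]
This proves Proposition~\ref{prop}, and with it Theorem~\ref{thm:norm}.\qed

\subsection{Proof of Theorem 5}\label{sec:proofgain}

In cases (a) and (b), the inequalities of Ref.~\cite{laurent} give $\|w\|\asymp L^2\asymp N$ with the required probability. It therefore suffices to estimate $\|T_w\|$.

Partition the degrees into the shells $\{l:\delta\le d_l<2\delta\}$, where $\delta$ is a power of two. Each shell has at most $\delta$ elements. The layer is a sum of $\mathcal{O}(\Lambda^3)$ pieces, one for each triple of shells that contains a path. Consider a piece with parameters $\delta_1,\delta_2,\delta_3$, whose smallest and largest values are $\delta_{\min}$ and $\delta_{\max}$.

In case (b), each $w_p$ in the piece has variance at most $2\delta_{\min}$. Proposition~\ref{prop} applies with $\tau=1/\delta_{\min}$ and bounds the norm of the piece by $\mathcal{O}(\Lambda^7)$. Summing over the pieces proves (b).

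In case (a), the variances are at most $2\delta_{\max}$. The second identity in Eq.~\eqref{eq:unitary} gives $\|t_p(\cdot,g,h)\|^2\le\|g_j\|^2\|h_k\|^2/\max(d_j,d_k)$. Using also the first identity, for unit $g,h$ we get
\[
\sum_p\|t_p(\cdot,g,h)\|^2\le\min\Big(\frac1{\delta_1},\frac{\delta_1}{\max(\delta_2,\delta_3)}\Big)\le\delta_{\max}^{-1/2},
\]
and likewise for the other arguments. The triangle condition forces the second largest $\delta_a$ to be at least $\delta_{\max}/4$. Hence (H1) and (H2) hold with $\tau=2\delta_{\max}^{-1/2}$. The piece has norm $\mathcal{O}(\Lambda^7\delta_{\max}^{1/4})$, and summing gives the upper bound in (a).

For the lower bound, let $e$ be a unit highest weight vector in the complexification of $V_L$. The closed form for the extremal Clebsch-Gordan coefficients~\cite{varsh} gives
\[
d_L\|t_{iLL}(\cdot,e,\bar e)\|^2=\big(C^{LL}_{i0,LL}\big)^2=\prod_{n=1}^i\frac{2L+1-n}{2L+1+n}\ge1-\frac{i(i+1)}{2L+1}.
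\]
This is at least $1/2$ when $i(i+1)\le L$. Splitting $e$ into real and imaginary parts, we obtain
\[
4\|T_w\|^2\ge\Big\|\sum_iw_{iLL}\,t_{iLL}(\cdot,e,\bar e)\Big\|^2\ge\frac12\sum_{i(i+1)\le L}\big(w^L_{i,L}\big)^2 .
\]
By Eq.~\eqref{eq:lm}, the last sum is $\gtrsim\sqrt L$ with probability $1-\mathcal{O}(1/L)$. This proves (a).

For (c), Lemma~\ref{lem:dual} applied to the exact program of Theorem~\ref{thm:rank}(a) gives $\mathcal{G}\ge N/\sqrt{\cost}\gtrsim L/\sqrt R$. Conditioning on the factors $a,b$ as in the proof of that theorem, Theorem~\ref{thm:norm} and Eq.~\eqref{eq:lm} give $\mathcal{G}\lesssim N\Lambda^7/\sqrt{LD}$ with $D\gtrsim RL/\Lambda$. This is the upper bound.\qed

\end{document}
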